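# The Regret–Violation Frontier of Dynamic Optimistic Constrained OCO with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained online convex optimization with memory and untrusted predictions (COCO-M), and determine how much cumulative constraint violation (CCV) a given dynamic regret guarantee costs. Let $m$ be the memory length, and let $E_f,E_g$ be the squared prediction errors of the losses and constraints. Given a bound $\rho$ on the comparator path length $P_T$, our algorithm has regret $\mathcal O(\sqrt{(m+1)(1+P_T)E_f}+1)$ and CCV $\mathcal O(\sqrt{(m+1)(1+\rho)E_g\log T})$, up to an additive term logarithmic in $T$. This improves the leading terms of Abdullah et al. by factors $m+1$ and $(m+1)\sqrt{\log T}$. For unknown $P_T$ and fixed $m$, we reduce the CCV under perfect predictions from $\mathcal O(\sqrt T)$ to $\mathcal O(\log T)$. We also reduce the worst-case regret from $\mathcal O((1+P_T)\sqrt T)$ to $\mathcal O(\sqrt{(1+P_T)T})$ for all $P_T\le c\sqrt T$. Neither result needs the prediction errors in advance. Finally, we prove upper and lower bounds, matching up to constants, for general regret targets indexed by path length. In particular, $\Theta(\sqrt{T\log T})$ is the optimal dimension-free CCV of classical COCO with exact feedback and $\mathcal O(\sqrt T)$ regret.

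## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to a point $x_t\in\mathcal X$ in each of $T$ rounds and then pays a convex loss $f_t(x_t)$. Its *universal dynamic regret* is the excess of its total loss over that of an arbitrary sequence $u_1,\dots,u_T$. Bounds on this quantity grow with the path length $P_T$ of the sequence [2].

Stateful systems with budgets require two additions to this model. In constrained OCO (COCO), each round also reveals a convex constraint $g_t\le0$, and the learner must keep the sum $Q_T$ of its violations small. With memory, both $f_t$ and $g_t$ depend on the last $m+1$ decisions. Abdullah, Iosifidis, Elayoubi and Chahed [1] recently gave the first dynamic regret bounds for the combined problem, COCO-M, using gradient predictions of unknown quality.

Their bounds leave several gaps. They scale as $(m+1)^{3/2}$, and the penalties are tuned with the final prediction error. When $P_T$ is unknown, the regret is linear in $P_T$, and the CCV bound stays at $\sqrt T$ even under perfect predictions. When $P_T$ is known, the CCV carries a factor $\log T$. We determine which of these costs are necessary.

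**Prior Work.** Appendix A gives a fuller comparison. For static memoryless COCO, Sinha and Vaze [3] obtained $\mathcal O(\sqrt T)$ regret with $\mathcal O(\sqrt T\log T)$ CCV, along with an $\Omega(\sqrt T)$ lower bound. Lekeufack and Jordan [4] added predictions, and Supantha and Sinha [5] treated unknown path length.

Aggarwal [6], building on Yu, Lee and Lee [7], studied noisy constraint values. His upper bound, applied to $g_t^+$ without noise, already gives $\mathcal O(\sqrt{T\log T})$ CCV for the static problem without memory or predictions. We do not claim that special case. His lower bound is proportional to the noise level, so it does not apply to exact feedback.

**Contributions.** We apply the penalty to the squared queue *divided by a function of the observed prediction error*. When errors accumulate, this potential falls, and the fall pays for the regret that those errors cause. Our results are the following.

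- A delayed optimistic learner with dynamic regret $7\sqrt{(m+1)D(D+P_T)E}$, where $D$ is the diameter and $E$ the squared prediction error (Theorem 1). This step combines known techniques.
- COCO-M bounds for unknown and known path length that improve Theorems 2 and 3 of [1], with no doubling trick and no advance knowledge of the errors (Theorems 2 and 3).
- The frontier between regret and CCV. Requiring regret of order $T4^{-j}$ against path length $\rho_j$, for $j=1,\dots,k$, costs CCV
$$\Theta\Big(\sqrt{(m+1)\,E_g\textstyle\sum_{j}(1+\rho_j)}\Big)$$
in the parameter range of Section 5 (Theorems 4 and 5). To our knowledge, the lower bound is new even for static COCO without memory.

## 2 Background & Preliminaries

**Notation.** Norms are Euclidean, $[T]=\{1,\dots,T\}$, $z^+=\max\{z,0\}$, and $x_{t-m}^t=(x_{t-m},\dots,x_t)$. We take $T\ge3$ and $0\le m<T$, and set $x_s=u_s=0$ for $s\le0$. The convention of [1], where losses start at round $m$, is the case $f_t=g_t=0$ for $t<m$. The $\mathcal O(\cdot)$ notation hides the constants $D$ and $G$ below, but never the dimension.

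**Metrics & Benchmarks.** The feasible comparators form the set
$$\mathcal U_T=\{u\in\mathcal X^T: g_t(u_{t-m}^t)\le0\ \text{ for all }t\in[T]\},$$
which we assume is nonempty. For $u\in\mathcal U_T$, let $P_T=\sum_{t<T}\|u_{t+1}-u_t\|$, and let $P_*$ be the infimum of $P_T$ over $\mathcal U_T$. With $c_t=g_t^+(x_{t-m}^t)$, the two metrics are
$$\mathcal R_T(u)=\sum_{t=1}^T\big(f_t(x_{t-m}^t)-f_t(u_{t-m}^t)\big),\qquad Q_T=\sum_{t=1}^Tc_t .$$

**Memory-to-Delay.** After round $t$, the learner sees $c_t$ and joint subgradients $(a_{t,s})_{s=t-m}^t$ of $f_t$ and $(b_{t,s})_{s=t-m}^t$ of $g_t^+$ at $x_{t-m}^t$. Let $I_s=\{s,\dots,\min(s+m,T)\}$. For multipliers $\lambda_t\ge0$, the *credit gradient* of $x_s$ is
$$h_s=\sum_{t\in I_s}(a_{t,s}+\lambda_tb_{t,s}).$$
It is known by the end of round $s+m$. Sum the subgradient inequalities of $f_t+\lambda_tg_t^+$ and group the terms by $s$. As in [1, Lemma 2], this gives
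$$\mathcal R_T(u)+\sum_{t=1}^T\lambda_tc_t\le\sum_{s=1}^T\langle h_s,x_s-u_s\rangle\qquad\text{for all }u\in\mathcal U_T.\tag{1}$$

**Optimism.** Before choosing $x_s$, the learner receives predictions $\tilde a_{t,s},\tilde b_{t,s}$ for $t\in I_s$. We measure their quality as in [1]:
$$E_f=\sum_{s=1}^T\Big\|\sum_{t\in I_s}(a_{t,s}-\tilde a_{t,s})\Big\|^2,\qquad E_g=\sum_{s=1}^Te_s^2,\qquad e_s=\max_{r\in I_s}\Big\|\sum_{t\in I_s,\,t\ge r}(b_{t,s}-\tilde b_{t,s})\Big\|.$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter $D>0$.

**Assumption 2.** The functions $f_t,g_t:\mathcal X^{m+1}\to[-G,G]$ are jointly convex.

**Assumption 3.** Each block $a_{t,s},b_{t,s},\tilde a_{t,s},\tilde b_{t,s}$ has norm at most $G$.

We write $\bar e$ for a known upper bound on $\max_se_s$. The value $\bar e=2G(m+1)$ is always valid. The value $\bar e=2G$ is valid in the *delayed model*, where the functions and their predictions depend only on $x_{t-m}$. Throughout,
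$$A(P)=7\sqrt{(m+1)D(D+P)} .$$
Our upper bounds are deterministic and hold on every realized sequence.

**Roadmap.** Section 3 bounds the right side of (1). Section 4 chooses the multipliers. Section 5 shows that the resulting trade-offs are optimal.

## 3 Optimistic Dynamic Regret under Delay

Consider linear losses $h_s$, where a hint $\tilde h_s$ arrives before $x_s$ is chosen and $h_s$ arrives after round $s+m$. Following [8], we run $m+1$ copies of an undelayed learner and assign index $s$ to copy $s\bmod(m+1)$. Each copy then receives its feedback before it acts again.

A copy combines optimistic gradient learners [9, 10] through optimistic Hedge, with a nonuniform prior as in [2]. Let $J=\lfloor\log_2\sqrt T\rfloor+1$ and $\pi_i\propto2^{-i}$ for $i\in[J]$. Let $\Delta_J$ be the probability simplex.

> **Algorithm 1** (one copy; $t$ counts its own rounds, and ties are broken arbitrarily)
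>
> Set $y_1^i=0$ and write $S_t=\sum_{\tau\le t}\|h_\tau-\tilde h_\tau\|^2$. In round $t$:
>
> 1. Set $\eta_t^i=\sqrt{S_{t-1}}/(2^iD)$ and $\theta_t=D\sqrt{S_{t-1}}$.
> 2. Let $x_t^i$ minimize $\langle\tilde h_t,x\rangle+\frac{\eta^i_t}2\|x-y_t^i\|^2$ over $\mathcal X$. Put $\tilde\ell_{t,i}=\langle\tilde h_t,x_t^i\rangle$.
> 3. Let $w_t$ minimize $\langle\sum_{\tau<t}\ell_\tau+\tilde\ell_t,w\rangle+\theta_t\mathrm{KL}(w\|\pi)$ over $\Delta_J$. Play $x_t=\sum_iw_{t,i}x_t^i$.
> 4. When $h_t$ arrives, put $\ell_{t,i}=\langle h_t,x_t^i\rangle$. Let $y_{t+1}^i$ minimize $\langle h_t,x\rangle+\frac{\eta_t^i}2\|x-y_t^i\|^2$ over $\mathcal X$.

**Theorem 1 (Delayed optimistic learner).** *For all vectors $h_s,\tilde h_s$ and every $u\in\mathcal X^T$ with path length $P_T$, the interleaved copies of Algorithm 1 satisfy*
$$\sum_{s=1}^T\langle h_s,x_s-u_s\rangle\le A(P_T)\Big(\sum_{s=1}^T\|h_s-\tilde h_s\|^2\Big)^{1/2}.$$

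*Proof outline.* The well-tuned base learner has $2^i\approx\sqrt{1+P_T/D}$. Its prior costs only $\mathcal O(i)$, which its own regret absorbs. Each error is charged to one copy, so summing over copies costs $\sqrt{m+1}$. See Appendix B.

**Discussion.** Compared with [1, Theorem 1], this saves a factor $m+1$ and removes the $\sqrt{\log\log T}$ meta-learning term. Interleaving multiplies the storage by $m+1$, but each round involves only one prediction and one update. The bound needs no limit on $\|h_s\|$, which matters because our multipliers can be large.

## 4 Handling Adversarial Constraints with a Normalized Queue

The algorithm takes two functions as input.

- A *penalty of degree $k\ge1$* is a $C^2$ bijection $\Phi$ of $(0,\infty)$ with $\Phi'>0$ and $0\le z\Phi''(z)\le(k-1)\Phi'(z)$.
- A *budget* is a continuous, concave, strictly increasing function $H:[0,\infty)\to(0,\infty)$, differentiable on $(0,\infty)$. Informally, $\sqrt{H(E)}$ is the CCV we accept at error $E$.

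Set
$$\delta=\frac1{6k(m+1)},\qquad q_0=\frac{G+24D\bar e}{\delta}=\mathcal O\big(k(m+1)(1+\bar e)\big),\qquad \mathcal E_s=\sum_{r=1}^se_r^2 .$$
We maintain a queue $q_t$ and a normalizer $N_s$, equal to $q_0$ and $H(0)$ at nonpositive indices:
$$q_t=q_{t-1}+c_t,\qquad N_s=N_{s-1}+\min\{H(\mathcal E_s)-H(\mathcal E_{s-1}),\ \delta N_{s-1}\}.\tag{2}$$
Index $s$ is *capped* if $H(\mathcal E_s)-H(\mathcal E_{s-1})>\delta N_{s-1}$.

The multiplier is the $q$-derivative of $\Phi(q^2/N)$ at a lagged state:
$$\lambda_t=\Lambda(q_{t-m-1},N_{t-2m-1}),\qquad\Lambda(q,N)=\frac{2q}N\,\Phi'\Big(\frac{q^2}N\Big).\tag{3}$$
For $t\in I_s$, this uses only $c_1,\dots,c_{s-1}$ and $e_1,\dots,e_{s-m-1}$. Hence $\lambda_t$ is known before $x_s$ is chosen. Finally, let
$$\xi_s=\sum_{t\in I_s}\lambda_t(b_{t,s}-\tilde b_{t,s})$$
be the constraint part of the hint error.

> **Algorithm 2** (normalized-queue COCO-M; inputs $k,\Phi,H$)
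>
> For $s=1,\dots,T$:
>
> 1. Give the hint $\tilde h_s=\sum_{t\in I_s}(\tilde a_{t,s}+\lambda_t\tilde b_{t,s})$ to the learner of Section 3, and play its output $x_s$.
> 2. Observe the feedback of round $s$ and update $q_s$.
> 3. For each $r$ with $\max I_r=s$, in increasing order, compute $e_r$ and $N_r$. Return the loss $\hat h_r=h_r-\xi_r$ if $r$ is capped, and $\hat h_r=h_r$ otherwise.

The cap makes the multipliers change slowly, so the lag in (3) costs only a constant factor. Errors that exceed the cap are withheld from the learner and paid for directly.

Define $\kappa=1/H'(E_g)$ if $E_g>0$, and $\kappa=0$ otherwise. All our constrained upper bounds follow from the next inequality.

**Lemma 1 (Normalized decomposition).** *For every run of Algorithm 2, there is a number $z>0$ such that $Q_T^2\le zH(E_g)$ and, for all $u\in\mathcal U_T$,*
$$\mathcal R_T(u)+\tfrac14\Phi(z)\le A(P_T)\sqrt{E_f}+\Phi\big(q_0^2/H(0)\big)+16\,\kappa\,A(P_T)^2\,\Phi'(z).\tag{4}$$

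The CCV bounds below involve
$$\omega=24+\frac{8A(P_*)\sqrt{E_f}}{GT}.$$
Since $D+P_*\le DT$ and $E_f\le4G^2(m+1)^2T$, we have $\omega\le24+112D(m+1)^{3/2}$. In particular, $\omega^{1/k}=\mathcal O(1)$ when $k\ge\ln T$.

### 4.1 Unknown Path Length

**Theorem 2 (Unknown path length).** *Fix $k\ge1$. Run Algorithm 2 with*
$$\Phi(z)=GTz^k,\qquad H(E)=q_0^2T^{1/k}+6272\,kDGT\sqrt{(m+1)E}.$$
*Let $\zeta(P)=(D+P)\sqrt{(m+1)E_g}/(GT)$. Then, for every $u\in\mathcal U_T$,*
$$\mathcal R_T(u)\le A(P_T)\sqrt{E_f}+G+\min\Big\{GT\,\zeta(P_T)^k,\ 2(D+P_T)\sqrt{(m+1)E_g}\Big\},$$
*and*
$$Q_T=\mathcal O\Big(\big(\omega^{1/(2k)}+\sqrt{\zeta(P_*)}\big)\big(\sqrt{kT}\,((m+1)E_g)^{1/4}+q_0T^{1/(2k)}\big)\Big).$$

**Discussion.** The choice $k=4$ already implies both bounds of [1, Theorem 2], without knowledge of $E_g$ (Appendix C.3). For fixed $m$, there are two further consequences.

*Worst-case predictions.* Let $E_f,E_g=\mathcal O(T)$, fix $\epsilon\in(0,1/2)$, and take $k=1/(2\epsilon)$. The CCV is $\mathcal O(T^{3/4}+\sqrt{(1+P_*)T})$, as in [5]. The regret is $\mathcal O(\sqrt{(1+P_T)T})$ simultaneously for all $P_T\le T^{1/2-\epsilon}$. The corresponding guarantee in [1, 5] is $\mathcal O((1+P_T)\sqrt T)$.

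*Perfect predictions.* Take $k=\lceil\ln T\rceil$. If $E_f=E_g=0$, the regret is at most $G$ against every feasible comparator and $Q_T=\mathcal O(\log T)$. The CCV bound of [1] in this case is $\mathcal O(\sqrt T)$. Under worst-case predictions, the same tuning has regret $\mathcal O(\sqrt{(1+P_T)T})$ for all $P_T\le c\sqrt T$, where $c>0$ is a constant. Its worst-case CCV is larger by a factor $\sqrt{\log T}$.

### 4.2 Known Path Length

**Theorem 3 (Known bound on the path length).** *Fix $\rho\ge0$. Run Algorithm 2 with*
$$k=\lceil\ln T\rceil,\qquad\Phi(z)=GTz^k,\qquad H(E)=\big(2q_0+16A(\rho)\sqrt{kE}\big)^2 .$$
*Then every $u\in\mathcal U_T$ with $P_T\le\rho$ satisfies*
$$\mathcal R_T(u)\le7\sqrt{(m+1)D(D+P_T)E_f}+2G .$$
*If at least one such $u$ exists, then*
$$Q_T=\mathcal O\Big(\sqrt{(m+1)(1+\rho)E_g\log T}+(m+1)(1+\bar e)\log T\Big).$$

**Discussion.** The leading terms of [1, Theorem 3] are $(m+1)^{3/2}\sqrt{(1+\rho)E_f}$ for regret and $(m+1)^{3/2}\sqrt{(1+\rho)E_g}\log T$ for CCV. We save factors $m+1$ and $(m+1)\sqrt{\log T}$. Our regret also adapts to $P_T$ when it is below $\rho$. For $m=0$, the leading CCV term improves on [4] by $\sqrt{\log T}$.

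In the delayed model, our additive term is $\mathcal O((m+1)\log T)$, as in [1]. With general memory and no information about the errors, it is $\mathcal O((m+1)^2\log T)$. If $E_g$ is available for tuning, as in [1, Theorem 3], then $\bar e=\sqrt{E_g}$ is valid and our bound implies theirs for every $m$.

## 5 The Regret–Violation Frontier

A learner that does not know $P_T$ must decide how much regret to accept at each path length. We describe this choice by a *profile* $\rho_1\ge\dots\ge\rho_k\ge0$. The profile asks for regret at most $GT4^{-j}/32$ against path length $\rho_j$, in addition to the unconstrained term $A(P_T)\sqrt{E_f}$. Put
$$n=\sum_{j=1}^k\big(1+\lfloor\rho_j\rfloor\big).$$

**Theorem 4 (Achieving a profile).** *For every profile, there are a penalty of degree $k$ and a budget for which Algorithm 2 satisfies*
$$\mathcal R_T(u)\le A(P_T)\sqrt{E_f}+\frac{GT}{32}\,4^{-j}\qquad\text{for all }j\in[k]\text{ and }u\in\mathcal U_T\text{ with }P_T\le\rho_j .$$
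*If some $u\in\mathcal U_T$ has $P_T\le\rho_1$ and $A(P_T)\sqrt{E_f}\le GT$, then*
$$Q_T=\mathcal O\Big(\sqrt{(m+1)\,n\,(E_g+E_0)}\Big),\qquad\text{where }E_0=\mathcal O\big(k(m+1)(1+\bar e)^2\big).$$

For the converse, fix $0<E\le T$ and let $\mathcal C(E)$ be the class of instances with the following properties.

- The domain is the unit ball of $\mathbb R^T$, and $G=1$.
- The functions $f_t,g_t$ are linear in $x_{t-m}$, do not depend on the other arguments, and are fixed in advance.
- $\|\nabla g_t\|\le\sqrt{E/T}$. The reported subgradient of $g_t^+$ is $\nabla g_t$ when $g_t>0$, and zero otherwise.
- Loss predictions are exact, and constraint predictions are zero.

On this class, $E_f=0$, $E_g\le E$, and the origin satisfies every constraint.

**Theorem 5 (Matching lower bound).** *Fix a profile with $4(m+1)n\le T$. Consider any algorithm, possibly randomized, that sees $f_t$ and $g_t$ in full after round $t$. Suppose that on every instance of $\mathcal C(E)$ it satisfies*
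$$\mathbb E\,\mathcal R_T(u)\le\frac T{32}\,4^{-j}\qquad\text{for all }j\in[k]\text{ and }u\in\mathcal U_T\text{ with }P_T\le\rho_j .$$
*Then on some instance of $\mathcal C(E)$,*
$$\mathbb E\,Q_T\ge\tfrac1{20}\sqrt{(m+1)\,n\,E}.$$

*Proof outline.* The adversary runs $k$ phases in mutually orthogonal subspaces, and the loss at stake quadruples from each phase to the next. The instance may end after any phase, so earlier gains never allow the learner to ignore the current one. Each phase then forces its own violation. See Appendix D.

When $4(m+1)n\le T$ and $k(m+1)\le E\le T$, Theorems 4 and 5 determine the optimal CCV on $\mathcal C(E)$ up to an absolute constant.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $C\ge1$, and let $T/(m+1)$ be sufficiently large. The following hold for worst-case expected regret and CCV on $\mathcal C(E)$, with constants depending on $\epsilon$ and $C$.*

1. *If $4(m+1)(1+\rho)\ln T\le T$, then regret at most $T^{1-\epsilon}$ for all $P_T\le\rho$ forces CCV $\Omega(\sqrt{(m+1)(1+\rho)E\log T})$.*
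2. *If $E\ge m+1$, then regret at most $C(1+P_T)\sqrt{(m+1)E}$ for all feasible comparators forces CCV $\Omega(\sqrt T((m+1)E)^{1/4})$.*
3. *If $E=T$, then regret at most $C\sqrt{(m+1)(1+P_T)T}$ for all feasible comparators forces CCV $\Omega(T)$.*

**Discussion.** Part 1 shows that the leading CCV term of Theorem 3 is optimal jointly in $m$, $\rho$, $E_g$ and $T$. With $m=\rho=0$ and $E=T$, it gives the dimension-free rate $\Theta(\sqrt{T\log T})$ for classical COCO. Thus no algorithm has both $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T)$ CCV with dimension-free constants.

Part 2 shows that the $T^{3/4}$ term of [1, 5] and of Theorem 2 is necessary for their regret guarantees, whatever algorithm is used.

Part 3 explains why Theorem 2 gives $\sqrt{(1+P_T)T}$ regret only over a range of path lengths. Extending it to all path lengths forces linear violation, even when one fixed point satisfies every constraint.

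## 6 Conclusions and Limitations

Normalizing the queue by the observed prediction error gives one algorithm for known and unknown path length. Its trade-off between regret and violation is optimal up to constants in the range of Section 5.

Three limitations remain. The lower bound uses dimension $T$, and smaller CCV is possible in fixed dimension. We do not know whether the additive $\log T$ term in Theorem 3, or its dependence on $m$, is necessary. Finally, we keep the prediction model of [1], in which accurate hints for nonlinear functions may require anticipating the learner's own decisions.

---

# Appendix

Appendix A discusses related work. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Discussion of Related Work

### A.1 Static and Dynamic Regret in COCO

The table lists dimension-free guarantees, with $\bar m=m+1$. It omits $\log\log T$ factors and additive terms that are at most logarithmic in $T$. For unknown path length, it shows the case $P_*=0$ and $\omega=\mathcal O(1)$.

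| Reference | Setting | Regret | CCV |
|---|---|---|---|
| [3, 7] | static, $m=0$ | $\sqrt T$ | $\sqrt T\log T$ |
| [6], applied to $g_t^+$ | static, $m=0$ | $\sqrt T$ | $\sqrt{T\log T}$ |
| [4] | known $\rho$, $m=0$ | $\sqrt{(1+\rho)E_f}$ | $\sqrt{(1+\rho)E_g}\log T$ |
| [1] | known $\rho$ | $\bar m^{3/2}\sqrt{(1+\rho)E_f}$ | $\bar m^{3/2}\sqrt{(1+\rho)E_g}\log T$ |
| **Theorem 3** | known $\rho$ | $\sqrt{\bar m(1+P_T)E_f}$ | $\sqrt{\bar m(1+\rho)E_g\log T}$ |
| [5] | unknown $P_T$, $m=0$ | $(1+P_T)\sqrt T$ | $T^{3/4}$ |
| [1] | unknown $P_T$ | $\bar m^{3/2}\big(\sqrt{(1+P_T)E_f}+(1+P_T)\sqrt{E_g}\big)$ | $\bar m^{3/2}\sqrt TE_g^{1/4}+\bar m^{5/4}\sqrt T$ |
| **Theorem 2** | unknown $P_T$, $\zeta(0)\le1$ | $\sqrt{\bar m(1+P_T)E_f}+T\zeta(P_T)^k$ | $\sqrt{kT}(\bar mE_g)^{1/4}+q_0T^{1/(2k)}$ |

Another algorithm in [5] has optimal regret against all feasible comparators. Its CCV depends on the path length of the per-round constrained minimizers, which can be linear in $T$ even when $P_*=0$. That guarantee is incomparable with ours and is consistent with Corollary 1(3).

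For static comparators, projection methods give CCV $\mathcal O(\sqrt T)$ in each fixed dimension [16] and $\mathcal O(T^{1/3})$ in the plane [17]. The lower bound of [18] concerns one such algorithm, whereas Theorem 5 covers all algorithms.

### A.2 Memory, Delay and Predictions

COCO-M with predictions was studied for static regret in [11]. We take the credit gradients and error measures from [1], which handles delay through the optimism framework of [12]. Dynamic regret with delay or memory, but without adversarial constraints, is treated in [13].

### A.3 Origins of the Techniques

Weighting a constraint by the derivative of a penalty, inside a scale-free learner, follows [3]. In [6, 7], a regularizer is subtracted from the queue to offset the learner's adaptive regret. Our normalizer has a similar role, but it is driven by prediction errors and works with a whole class of penalties.

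Potentials of a squared sum divided by a running scale are familiar from parameter-free learning [14]. Paying separately for oversized gradients is related to the clipping of [15]. The lower bound of [3] also hides the feasible set in a space of dimension $T$. Our addition is the sequence of orthogonal phases with geometrically increasing stakes.

## B Proofs of Section 3

### B.1 Proof of Theorem 1

We first analyze one copy, over $\tau\le T$ rounds, against a comparator with path length $P$. Write $\varepsilon_t=\|h_t-\tilde h_t\|$ and $S=S_\tau$.

**Step 1: A summation bound.** Let $\chi_t=\min\{\varepsilon_t,\varepsilon_t^2/\sqrt{S_{t-1}}\}$, with $\chi_t=\varepsilon_t$ if $S_{t-1}=0$. When $\varepsilon_t>0$, we have $\chi_t=\varepsilon_t^2/\max\{\varepsilon_t,\sqrt{S_{t-1}}\}$. Also,
$$\sqrt{S_t}+\sqrt{S_{t-1}}\le(1+\sqrt2)\max\{\varepsilon_t,\sqrt{S_{t-1}}\}.$$
Hence $\chi_t\le(1+\sqrt2)(\sqrt{S_t}-\sqrt{S_{t-1}})$, and $\sum_t\chi_t\le\frac52\sqrt S$.

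**Step 2: The base learners.** Fix $i$ and drop the superscript. The optimality conditions of the two updates, which also hold when $\eta_t=0$, give
$$\langle h_t,y_{t+1}-u_t\rangle\le\tfrac{\eta_t}2\big(\|u_t-y_t\|^2-\|u_t-y_{t+1}\|^2-\|y_{t+1}-y_t\|^2\big),$$
$$\langle\tilde h_t,x_t-y_{t+1}\rangle\le\tfrac{\eta_t}2\big(\|y_{t+1}-y_t\|^2-\|y_{t+1}-x_t\|^2\big).$$
Add these to $\langle h_t-\tilde h_t,x_t-y_{t+1}\rangle\le\varepsilon_t\|x_t-y_{t+1}\|$. For $0\le v\le D$, we have $\varepsilon_tv-\eta_tv^2/2\le2^{i-1}D\chi_t$. Therefore
$$\langle h_t,x_t-u_t\rangle\le\tfrac{\eta_t}2\big(\|u_t-y_t\|^2-\|u_t-y_{t+1}\|^2\big)+2^{i-1}D\chi_t .$$
The sequence $\eta_t$ is nondecreasing, and $\|u_t-y_t\|^2-\|u_{t-1}-y_t\|^2\le2D\|u_t-u_{t-1}\|$. So the first terms sum to at most $\eta_\tau(D^2/2+DP)$. With $r=\sqrt{1+P/D}$, we obtain
$$\sum_t\langle h_t,x_t^i-u_t\rangle\le D\sqrt S\,\Big(\frac{r^2}{2^i}+\frac52\,2^{i-1}\Big).\tag{5}$$

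**Step 3: The meta-learner.** Let $L_t=\sum_{s\le t}\ell_s$ and
$$F_\theta(L)=\min_{w\in\Delta_J}\{\langle L,w\rangle+\theta\,\mathrm{KL}(w\|\pi)\}.$$
This is nondecreasing in $\theta$, and $F_\theta(0)=0$. By the definition of $w_t$,
$$F_{\theta_t}(L_{t-1}+\tilde\ell_t)\ge F_{\theta_t}(L_{t-1})+\langle\tilde\ell_t,w_t\rangle .$$

The entries of $v=\ell_t-\tilde\ell_t$ lie in an interval of length $D\varepsilon_t$. The difference $F_{\theta_t}(L_t)-F_{\theta_t}(L_{t-1}+\tilde\ell_t)$ is always at least $\min_iv_i\ge\langle v,w_t\rangle-D\varepsilon_t$. If $\theta_t>0$, it equals $-\theta_t\ln\sum_iw_{t,i}e^{-v_i/\theta_t}$. By Hoeffding's lemma, this is at least $\langle v,w_t\rangle-D^2\varepsilon_t^2/(8\theta_t)$. Hence
$$\langle\ell_t,w_t\rangle\le F_{\theta_t}(L_t)-F_{\theta_t}(L_{t-1})+D\chi_t .$$
Since $\theta_t$ is nondecreasing, these differences sum to at most $F_{\theta_\tau}(L_\tau)\le L_{\tau,i}+\theta_\tau\ln(1/\pi_i)$. As $\pi_i\ge2^{-i}$,
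$$\sum_t\langle h_t,x_t-x_t^i\rangle\le D\sqrt S\,\big(i+\tfrac52\big).\tag{6}$$

**Step 4: Combining.** Since $1\le r\le\sqrt T$, some $i\in[J]$ satisfies $2^{i-1}\le r<2^i$. For this index, $i\le r$. Adding (5) and (6) bounds the regret of the copy by $7rD\sqrt S=7\sqrt{D(D+P)S}$.

Each copy faces a subsequence of $u$, whose path length is at most $P_T$ by the triangle inequality. Summing over the $m+1$ copies and applying Cauchy–Schwarz proves the theorem. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 1

Write $z_t=q_t^2/N_t$ and $\mu_t=\Lambda(q_t,N_t)$.

**Step 1: The multipliers change slowly.** We have $0\le c_t\le G\le\delta q_0$. So by (2), each of $\ln q_t$ and $\ln N_t$ increases by an amount in $[0,\delta]$ per step. Because $\Phi$ has degree $k$,
$$\frac{\partial\ln\Lambda}{\partial\ln q}\in[1,2k-1],\qquad\frac{\partial\ln\Lambda}{\partial\ln N}\in[-k,-1].$$
Since $e^{2k\delta(m+1)}=e^{1/3}<3/2$, it follows that
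$$\Lambda(q_t,N_{t-1})\le\Lambda(q_t,N_{t-2m-1})\le\tfrac32\lambda_t,\tag{7}$$
$$\lambda_t\le\Lambda(q_s,N_{s-2m-1})\le\tfrac32\mu_s\qquad(t\in I_s).$$

One step in $q$ and one step in $N$ move $\ln\Lambda$ in opposite directions, so $|\ln\lambda_t-\ln\lambda_{t-1}|\le2k\delta$. Thus $|\lambda_t-\lambda_{t-1}|\le2k\delta\cdot\frac32\mu_s$ whenever $t-1,t\in I_s$.

Let $B_r=\sum_{t\in I_s,\,t\ge r}(b_{t,s}-\tilde b_{t,s})$, so that $\|B_r\|\le e_s$. Summation by parts gives
$$\xi_s=\lambda_sB_s+\sum_{r\in I_s,\,r>s}(\lambda_r-\lambda_{r-1})B_r .$$
Consequently,
$$\|\xi_s\|\le\tfrac32\mu_s(1+2k\delta m)\,e_s\le2\mu_se_s.\tag{8}$$

**Step 2: Rises and falls of the potential.** Define the nonnegative quantities
$$\Delta_t^+=\Phi(q_t^2/N_{t-1})-\Phi(z_{t-1}),\qquad\Delta_t^-=\Phi(q_t^2/N_{t-1})-\Phi(z_t),$$
and set
$$W=\Phi(z_0)+\sum_{t=1}^T\Delta_t^+,\qquad z=\Phi^{-1}(W).$$
Neither $W$ nor $z$ depends on the comparator. Since $\Phi(z_t)-\Phi(z_{t-1})=\Delta_t^+-\Delta_t^-$ and $\Phi>0$,
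$$z_t\le z\ \text{ for all }t,\qquad\sum_t\Delta_t^-\le W.\tag{9}$$
By (2), $N_T\le H(E_g)$. Therefore $Q_T^2\le q_T^2=z_TN_T\le zH(E_g)$, which is the first claim.

As $\Lambda$ increases in $q$, (7) gives $\Delta_t^+\le c_t\Lambda(q_t,N_{t-1})\le\frac32\lambda_tc_t$. Hence
$$\sum_t\lambda_tc_t\ge\tfrac23\big(W-\Phi(z_0)\big).\tag{10}$$
Convexity of $\Phi$ gives
$$\Delta_s^-\ge\Phi'(z_s)\,z_s\,\frac{N_s-N_{s-1}}{N_{s-1}}=\frac{\mu_sq_s}2\cdot\frac{N_s-N_{s-1}}{N_{s-1}}.\tag{11}$$

**Step 3: The falls pay for the errors.** If $s$ is capped, (11) gives $\Delta_s^-\ge\mu_sq_0\delta/2\ge12D\bar e\mu_s$. By (8) and (9),
$$\sum_{s\text{ capped}}D\|\xi_s\|\le W/6.\tag{12}$$

If $s$ is not capped, concavity of $H$ gives $e_s^2\le\kappa(N_s-N_{s-1})$. This is trivially true when $E_g=0$. Using (8), (11), and $\mu_sN_s/q_s=2\Phi'(z_s)$,
$$\|\xi_s\|^2\le4\kappa\mu_s^2(N_s-N_{s-1})\le8\kappa\,\frac{\mu_sN_{s-1}}{q_s}\,\Delta_s^-\le16\kappa\,\Phi'(z_s)\,\Delta_s^- .$$
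By (9) and the monotonicity of $\Phi'$,
$$\sum_{s\text{ not capped}}\|\xi_s\|^2\le16\kappa\,\Phi'(z)\,W.\tag{13}$$

**Step 4: Combining.** Fix $u\in\mathcal U_T$ and write $A=A(P_T)$. The learner of Section 3 sees the errors
$$\hat h_s-\tilde h_s=\sum_{t\in I_s}(a_{t,s}-\tilde a_{t,s})+\xi_s\mathbf 1\{s\text{ not capped}\}.$$
Apply Theorem 1 to the losses $\hat h_s$, and then Minkowski's inequality and (13). The remaining part $h_s-\hat h_s$ is controlled by (12). This yields
$$\sum_s\langle h_s,x_s-u_s\rangle\le A\sqrt{E_f}+4A\sqrt{\kappa\Phi'(z)W}+W/6 .$$
Together with (1) and (10),
$$\mathcal R_T(u)+W/2\le A\sqrt{E_f}+\Phi(z_0)+4A\sqrt{\kappa\Phi'(z)W}.$$
The last term is at most $W/4+16\kappa A^2\Phi'(z)$. Since $W=\Phi(z)$ and $z_0=q_0^2/H(0)$, this proves (4). ∎

### C.2 Proofs of Theorems 2 and 3

Let $\Phi(z)=GTz^k$, which has degree $k$, and suppose $z_0\le1$. Put $\gamma(P)=64k\kappa A(P)^2$. Then (4) reads
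$$\mathcal R_T(u)\le A(P_T)\sqrt{E_f}+GTz_0^k+\frac{GT}4\,z^{k-1}\big(\gamma(P_T)-z\big).\tag{14}$$
For all $z>0$ and $\gamma\ge0$, we have $z^{k-1}(\gamma-z)\le\gamma^k$. Hence
$$\mathcal R_T(u)\le A(P_T)\sqrt{E_f}+GTz_0^k+GT\gamma(P_T)^k.\tag{15}$$

Next, insert $\mathcal R_T(u)\ge-2GT$ into (14) and let $P_T$ tend to $P_*$. If $z\ge2\gamma(P_*)$, we get
$$GTz^k/8\le3GT+A(P_*)\sqrt{E_f},$$
that is, $z^k\le\omega$. In every case, then,
$$Q_T^2\le H(E_g)\max\{2\gamma(P_*),\ \omega^{1/k}\}.\tag{16}$$

**Theorem 2.** Here $z_0^k=1/T$ and $H'(E)=3136\,kDGT\sqrt{(m+1)/E}$. Since $64\cdot49=3136$, we have $\gamma(P)=\zeta(P)$, including when $E_g=0$. So (16) gives the CCV bound, and (15) gives the first entry of the minimum.

For the second entry, note that it equals $2GT\zeta(P_T)$. If $\zeta(P_T)\le1$, it is at least the first entry. Otherwise it exceeds the trivial regret bound $2GT$. ∎

**Theorem 3.** The budget is a positive combination of $1$, $\sqrt E$ and $E$, so it is concave. It satisfies $H'\ge256kA(\rho)^2$. Hence $\gamma(P)\le1/4$ for $P\le\rho$. Also $z_0=1/4$ and $4^{-k}\le1/T$, so (15) gives the regret bound.

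If $P_*\le\rho$, then (16) gives
$$Q_T\le\omega^{1/(2k)}\big(2q_0+16A(\rho)\sqrt{kE_g}\big),$$
and $\omega^{1/(2k)}=\mathcal O(1)$. ∎

### C.3 Comparison with Theorem 2 of [1]

Take $k=4$ and $\bar e=2G\bar m$, where $\bar m=m+1$. The regret comparison is immediate from the second entry of the minimum. The CCV bound of [1] is at least of order $X+Y$, where
$$X=\bar m^{3/2}\sqrt{(1+P_*)T}\,E_g^{1/4},\qquad Y=\bar m^{5/4}\sqrt T .$$
If $\bar m>T^{2/5}$, then $Q_T\le GT\le GY$. So assume $\bar m\le T^{2/5}$.

We have $\omega^{1/8}=\mathcal O(\bar m^{3/16})$ and $q_0=\mathcal O(\bar m^2)$. Our bound therefore expands into four terms:
$$\bar m^{35/16}T^{1/8},\qquad\bar m^{7/16}\sqrt T\,E_g^{1/4},\qquad\bar m^{9/4}T^{-3/8}\sqrt{1+P_*}\,E_g^{1/4},\qquad\sqrt{\bar m(1+P_*)E_g}.$$
The first is at most $Y$, because $\bar m^{15/16}\le T^{3/8}$. The second and third are at most $X$, using $\bar m\le T$. The fourth is $\mathcal O(X)$, because $E_g\le4G^2\bar m^2T$.

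## D Proofs of Section 5

### D.1 Proof of Theorem 4

**Step 1: The penalty.** Let $V=GT/64$. Set $\alpha_j=A(\rho_j)^2$ for $j\in[k]$ and $\alpha_{k+1}=0$, and put
$$\Sigma=\sum_{j=1}^k\alpha_j,\qquad\beta_j=\frac{\alpha_j-\alpha_{j+1}}\Sigma\ge0 .$$
Then $\sum_jj\beta_j=1$ and $\sum_{j\ge i}\beta_j=\alpha_i/\Sigma$. Define
$$\psi(y)=\sum_{j=1}^kj\beta_j\,(y/V)^{1/j},\qquad\Phi=\psi^{-1}.$$
The function $\psi$ is a smooth increasing bijection of $(0,\infty)$. Termwise differentiation gives
$$\psi\le ky\psi',\qquad0\le-y\psi''\le(1-1/k)\psi' .$$
At $z=\psi(y)$, we therefore have $z\Phi''(z)/\Phi'(z)=-\psi\psi''/(\psi')^2\in[0,k-1]$. So $\Phi$ has degree $k$.

If $y\ge V4^{-i}$, then $(y/V)^{1/j}\ge1/4$ for all $j\ge i$. Hence $y\psi'(y)\ge\alpha_i/(4\Sigma)$. Since $\Phi'(z)=1/\psi'(\Phi(z))$ and $\Phi'$ is nondecreasing,
$$\Phi'(z)\le\frac{4\Sigma}{\alpha_i}\max\{\Phi(z),V4^{-i}\}\qquad\text{for all }z>0,\ i\in[k].\tag{17}$$

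**Step 2: The budget.** Take
$$H(E)=512\,\Sigma\,(E+E_0),\qquad E_0=\frac{q_0^2}{128k\alpha_k}=\mathcal O\big(k(m+1)(1+\bar e)^2\big).$$
Then $\kappa\le1/(512\Sigma)$. Also $z_0=k\beta_k/4\le\psi(V4^{-k})$, so $\Phi(z_0)\le V4^{-k}$.

**Step 3: The bounds.** For $P_T\le\rho_i$, inequalities (4) and (17) give
$$\mathcal R_T(u)+\tfrac18\Phi(z)\le A(P_T)\sqrt{E_f}+V4^{-k}+\tfrac18V4^{-i}\le A(P_T)\sqrt{E_f}+\frac{GT}{32}4^{-i}.$$
This proves the regret bound.

For the CCV, take $i=1$ and the comparator in the statement, and use $\mathcal R_T(u)\ge-2GT$. This gives $\Phi(z)\le1540V$. Since $\psi(cV)\le c$ for $c\ge1$, we get $z\le1540$. Lemma 1 now yields
$$Q_T\le900\sqrt{\Sigma\,(E_g+E_0)},$$
and $\Sigma=\mathcal O((m+1)n)$. ∎

### D.2 Proof of Theorem 5

**Step 1: The schedule.** For $j\in[k]$, put
$$n_j=1+\lfloor\rho_j\rfloor,\qquad\tau_j=\frac T4\max\Big\{\frac{n_j}n,2^{-j}\Big\},\qquad L_j=\Big\lfloor\frac{\tau_j}{(m+1)n_j}\Big\rfloor,\qquad T_j=(m+1)n_jL_j .$$
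The condition $4(m+1)n\le T$ gives $L_j\ge1$. Hence $\tau_j/2\le T_j\le\tau_j$ and $\sum_jT_j\le T/2$.

Divide the first $\sum_jT_j$ decision times into phases, run in the order $k,k-1,\dots,1$. Phase $j$ consists of $n_j$ segments. Each segment consists of $L_j$ blocks, and each block consists of $m+1$ consecutive times.

There are at most $T/2$ blocks and at most $T/4$ phases. We can therefore choose an orthonormal family in $\mathbb R^T$ with one vector $v_j$ per phase and one vector $v_B$ per block. Draw independent uniform signs $\sigma_B\in\{\pm1\}$.

**Step 2: The instances.** Let $M_j=T4^{-j}/4$ and $\nu=\sqrt{E/(2T)}$. For a time $s$ in block $B$ of phase $j$, define
$$f_{s+m}(x_s^{s+m})=-\frac{M_j}{T_j}\langle v_j,x_s\rangle,\qquad g_{s+m}(x_s^{s+m})=\nu\Big\langle\frac{v_j}{\sqrt{L_j}}-\sigma_Bv_B,\ x_s\Big\rangle .$$
These indices are at most $T$, since $m\le T/4$. All other functions are zero.

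We have $M_j/T_j\le2^{1-j}\le1$ and $\|\nabla g_{s+m}\|\le\sqrt2\,\nu=\sqrt{E/T}$. With exact loss predictions and zero constraint predictions, this is an instance $\mathcal I_1\in\mathcal C(E)$.

Let $\mathcal I_j\in\mathcal C(E)$ be the instance obtained by setting to zero all functions attached to decision times after phase $j$. Through the last decision of phase $j$, the learner receives the same hints and feedback in $\mathcal I_j$ as in $\mathcal I_1$. Its decisions up to that time thus have the same law in both instances.

**Step 3: The comparators.** To each segment of phase $j$, associate the unit vector
$$\frac1{\sqrt2}\Big(v_j+\frac1{\sqrt{L_j}}\sum_{B\text{ in the segment}}\sigma_Bv_B\Big).$$
Let $u^{(j)}$ play this vector during the segment. Before phase $j$ it plays the first such vector, and afterwards it plays the last.

Consecutive vectors are at distance $1$, so the path length is $n_j-1\le\rho_j$. Every constraint equals zero along $u^{(j)}$: by cancellation in phase $j$, and by orthogonality elsewhere. Thus $u^{(j)}$ is feasible. Its total loss is $-M_j/\sqrt2$.

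**Step 4: Small regret forces the learner to follow each phase.** Let
$$\bar y_j=\frac1{T_j}\sum_{s\in\text{phase }j}\mathbb E\langle v_j,x_s\rangle\le1,$$
computed in $\mathcal I_1$. The expectation is over the signs and the learner's randomness.

Apply the regret hypothesis to $\mathcal I_j$ and $u^{(j)}$, and average over the signs. Since $\sum_{i>j}M_i\le M_j/3$,
$$\frac{M_j}8\ \ge\ M_j\Big(\frac1{\sqrt2}-\bar y_j\Big)-\sum_{i>j}M_i\bar y_i\ \ge\ M_j\Big(\frac1{\sqrt2}-\bar y_j-\frac13\Big).$$
Hence $\bar y_j\ge\frac1{\sqrt2}-\frac13-\frac18>\frac15$ for every $j$.

**Step 5: Following the phases forces violation.** Suppose block $B$ starts at time $s_0$. The sign $\sigma_B$ first appears in $g_{s_0+m}$. This function is revealed only after $x_{s_0+m}$, the last decision of the block, has been chosen. The hints do not depend on the signs. So $x_s$ is independent of $\sigma_B$ for all $s\in B$.

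In $\mathcal I_1$, using $g^+\ge g$ and $T_j\ge Tn_j/(8n)$, we obtain
$$\mathbb E\,Q_T\ge\nu\sum_j\frac{T_j\bar y_j}{\sqrt{L_j}}\ge\frac\nu5\sum_j\sqrt{(m+1)n_jT_j}\ge\frac\nu5\sqrt{\frac{(m+1)nT}8}=\frac1{20}\sqrt{(m+1)nE}.$$
Some fixed choice of the signs attains at least this average. ∎

### D.3 Proof of Corollary 1

Apply Theorem 5 with the following profiles, and use $1+\lfloor\rho\rfloor\ge(1+\rho)/2$.

1. Take $k=\lfloor\log_4(T^\epsilon/32)\rfloor\le\ln T$ and $\rho_j=\rho$ for all $j$. Then $T^{1-\epsilon}\le T4^{-j}/32$ for every $j\le k$.
2. Take $k=1$ and $1+\rho_1=T/\big(128C\sqrt{(m+1)E}\big)$.
3. Take $k=1$ and $1+\rho_1=T/\big((128C)^2(m+1)\big)$.

In parts 2 and 3, the assumed regret is at most $T/128$ whenever $P_T\le\rho_1$. For sufficiently large $T/(m+1)$, we have $k\ge1$ in part 1 and $\rho_1\ge0$ in parts 2 and 3. The condition $4(m+1)n\le T$ follows from the hypothesis in part 1, from $E\ge m+1$ in part 2, and directly in part 3. ∎
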